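\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bm,geometry,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{definition}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{argmin}
\numberwithin{equation}{section}

\title{An Elementary Proof of the Error Bound for\\
Amplitude-Based Low-Rank Matrix Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns the recovery of a matrix $\bm{X}_0\in\R^{n\times m}$ of rank
at most $r$ from $p$ noisy Gaussian amplitudes $\bm{y}=|\A(\bm{X}_0)|+\bm{\eta}$.
Ge and Xu proved that, when $p\gtrsim(m+n)r$, rank-constrained least squares
finds $\pm\bm{X}_0$ with error $O(\|\bm{\eta}\|_2/\sqrt{p})$ with high
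probability. We give a short, self-contained proof of this theorem. Two scalar
identities bound the distance between two amplitude vectors from below by a
combination of four $\ell_1$ norms of \emph{linear} measurements. It then
suffices to know that $\|\A(\bm{H})\|_1$ is nearly proportional to
$\|\bm{H}\|_F$ on low-rank matrices, which takes one Chernoff bound and one net.
The proof uses no strong restricted isometry property, no order statistics and
no probabilistic estimate involving the noise. The same lemmas give the
tightness of the bound and the guarantees for three nuclear-norm models.
\end{abstract}

\section{Introduction}

\subsection{Problem Setup}

\subsubsection{Phase retrieval}
In real phase retrieval one observes
$y_i=|\langle\bm{a}_i,\bm{x}_0\rangle|+\eta_i$ for $i=1,\ldots,p$, where the
vectors $\bm{a}_i\in\R^n$ are known and the errors $\eta_i$ are not. The data
cannot distinguish $\bm{x}_0$ from $-\bm{x}_0$, so the task is to estimate
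$\bm{x}_0$ up to sign. The amplitude-based estimator does this by fitting the
numbers $|\langle\bm{a}_i,\bm{x}\rangle|$ to the $y_i$ in the least squares sense.

\subsubsection{Low-rank phase retrieval}
In the matrix version the unknown is $\bm{X}_0\in\R^{n\times m}$, whose rank is
at most a given positive integer $r$. The data are
\begin{equation}\label{eq:data}
\bm{y}=|\A(\bm{X}_0)|+\bm{\eta},\qquad
\A(\bm{X}):=(\langle\bm{A}_1,\bm{X}\rangle,\ldots,\langle\bm{A}_p,\bm{X}\rangle)^{\top},
\end{equation}
with $\langle\bm{A},\bm{X}\rangle=\mathrm{Tr}(\bm{A}^{\top}\bm{X})$ and with
absolute values taken entrywise. Ge and Xu \cite{GX} study the rank-constrained
least squares model
\begin{equation}\label{model:rank}
\argmin_{\bm{X}\in\R^{n\times m},\ \rank(\bm{X})\le r}\ \||\A(\bm{X})|-\bm{y}\|_2,
\end{equation}
together with three models that use the nuclear norm $\|\cdot\|_*$ in place of
the rank:
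\begin{align}
&\argmin_{\bm{X}\in\R^{n\times m}}\ \||\A(\bm{X})|-\bm{y}\|_2
   \quad\text{s.t.}\quad\|\bm{X}\|_*\le R,\label{model:lasso}\\
&\argmin_{\bm{X}\in\R^{n\times m}}\ \|\bm{X}\|_*
   \quad\text{s.t.}\quad\||\A(\bm{X})|-\bm{y}\|_2\le\tau,\label{model:min}\\
&\argmin_{\bm{X}\in\R^{n\times m}}\ \||\A(\bm{X})|-\bm{y}\|_2^2
   +\lambda\|\bm{X}\|_*.\label{model:pen}
\end{align}

\subsection{Our Contributions}
Our purpose is to give a simpler proof of the main theorem of \cite{GX}, the
error bound for \eqref{model:rank}. The theorems below are due to Ge and Xu,
apart from explicit constants and small gains in generality. Our contribution is
the way they are proved. The measurements are of the following kind.

\begin{definition}
We call $\A$ a Gaussian measurement ensemble when the $pnm$ entries of
$\bm{A}_1,\ldots,\bm{A}_p$ are independent $\mathcal{N}(0,1)$ variables.
\end{definition}

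The Frobenius and operator norms are written $\|\cdot\|_F$ and $\|\cdot\|$, and
errors are measured by
\[
\dist(\bm{X},\bm{Y}):=\min\{\|\bm{X}-\bm{Y}\|_F,\ \|\bm{X}+\bm{Y}\|_F\}.
\]
The letters $C$ and $c$ stand for positive absolute constants, which may differ
between statements. We make no attempt to optimize constants.

\subsubsection{Rank-constrained Least Squares Model}
The main theorem is \cite[Theorem 1.2]{GX}.

\begin{thm}\label{thm:main}
Let $\A$ be a Gaussian measurement ensemble with $p\ge C(m+n)r$. With
probability at least $1-2\exp(-cp)$, the following holds simultaneously for all
$\bm{X}_0$ of rank at most $r$ and all $\bm{\eta}\in\R^p$. Every solution
$\hat{\bm{X}}$ of \eqref{model:rank} with data \eqref{eq:data} satisfies
\[
\dist(\hat{\bm{X}},\bm{X}_0)\le 12\,\frac{\|\bm{\eta}\|_2}{\sqrt{p}}.
\]
\end{thm}

The event does not depend on $\bm{\eta}$, so the noise may be chosen with
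knowledge of $\A$. The proof rests on two identities for real numbers:
\begin{equation}\label{eq:identities}
\big||a|-|b|\big|=\min\{|a-b|,|a+b|\},\qquad
\min\{|u|,|v|\}=|u|+|v|-\frac{|u+v|+|u-v|}{2}.
\end{equation}
The first is the usual starting point in real phase retrieval. It is customary
to continue by splitting the measurements according to which term attains the
minimum, and this calls for control of $\A$ on every large set of indices. We
remove the minimum by the second identity instead. Only sums over \emph{all} the
indices remain, and these are $\ell_1$ norms of linear measurements. Up to a
common factor they are close to Frobenius norms, and the theorem comes down to
the inequality $2>\sqrt{2}$.

The complete proof consists of Section~\ref{sec:pre}, Lemma~\ref{lem:key} and
part~A of Section~\ref{sec:rank}. It invokes no result from the literature. The
material after it treats the companion theorems and is not needed for
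Theorem~\ref{thm:main}. The first of these, \cite[Theorem 1.3]{GX}, shows that
the rate cannot be improved.

\begin{thm}\label{thm:tight}
Fix $C_0\in(0,1)$ and a vector $\bm{\eta}\in\R^p$ with
$|\sum_i\eta_i|\ge C_0\sqrt{p}\|\bm{\eta}\|_2$. There are $C_1,c_1>0$, depending
only on $C_0$, such that a Gaussian measurement ensemble with $p\ge C_1(m+n)r$
has the following property with probability at least $1-3\exp(-c_1p)$. Whenever
$\rank(\bm{X}_0)\le r$ and $\|\bm{X}_0\|_F\ge\|\bm{\eta}\|_2/\sqrt{p}$, every
solution $\hat{\bm{X}}$ of \eqref{model:rank} with data \eqref{eq:data} satisfies
\[
\dist(\hat{\bm{X}},\bm{X}_0)\ge\frac{C_0}{18}\,\frac{\|\bm{\eta}\|_2}{\sqrt{p}}.
\]
\end{thm}

We do not treat \cite[Theorem 1.4]{GX}, a separate estimate for noise whose
entries have a small sum.

\subsubsection{Nuclear Norm-based Models}
The next statement contains \cite[Theorems 1.6--1.8]{GX}. In the last of these
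the parameter is required to satisfy $\lambda>2\sqrt{2p}\|\bm{\eta}\|_2$.

\begin{thm}\label{thm:nuclear}
Let $\A$ be a Gaussian measurement ensemble with $p\ge C(m+n)r$. With
probability at least $1-2\exp(-cp)$, the following hold for all $\bm{X}_0$ of
rank at most $r$ and all $\bm{\eta}\in\R^p$, with data \eqref{eq:data}.
\begin{itemize}
\item[$\mathrm{(I)}$] If $\hat{\bm{X}}$ solves \eqref{model:lasso} with
$R=\|\bm{X}_0\|_*$, then
$\dist(\hat{\bm{X}},\bm{X}_0)\le12\|\bm{\eta}\|_2/\sqrt{p}$.
\item[$\mathrm{(II)}$] If $\hat{\bm{X}}$ solves \eqref{model:min} with
$\tau\ge\|\bm{\eta}\|_2$, then $\dist(\hat{\bm{X}},\bm{X}_0)\le12\tau/\sqrt{p}$.
\item[$\mathrm{(III)}$] If $\hat{\bm{X}}$ solves \eqref{model:pen} with
$\lambda>\sqrt{p}\|\bm{\eta}\|_2$, then
$\dist(\hat{\bm{X}},\bm{X}_0)\le12\|\bm{\eta}\|_2/\sqrt{p}+108\lambda\sqrt{r}/p$.
\end{itemize}
\end{thm}

\subsection{Related Work}

\subsubsection{Phase Retrieval}
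For $m=1$, the rate $\|\bm{\eta}\|_2/\sqrt{p}$ and its tightness were obtained
by Huang and Xu \cite{HX}. Xia and Xu \cite{XX24} handled complex signals, to
which our argument does not apply. The analysis in \cite{HX} uses the strong
restricted isometry property (SRIP) of Voroninski and Xu \cite{VX}, which asks
for restricted isometry bounds on every subset containing at least half of the
measurements. Gao, Wang and Xu \cite[Lemma 3.1]{GWX} showed that the SRIP makes
the amplitude map stably invertible on sparse vectors. The splitting of indices
behind this implication also appears in \cite{BCMN}.

The idea closest to ours is due to Freeman, Oikhberg, Pineau and Taylor
\cite[Theorem 3.4 and Proposition 4.1]{FOPT}. They prove that a subspace of a
real Banach lattice does stable phase retrieval exactly when
$\min\{|u|,|v|\}$ is bounded below in norm over its unit vectors $u,v$. Arguing
by contradiction with Clarkson's inequality, they deduce in particular that a
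subspace of $L_1$ which is close enough to a Hilbert space does stable phase
retrieval. Lemma~\ref{lem:key} is a direct and quantitative form of this
principle. It involves only the plane spanned by the two signals, so it applies
to low-rank matrices although these do not form a subspace. The device of
normalizing the sum and the difference of the signals separately appears in
\cite{FOPT} and, for squared measurements, in the earlier work of Eldar and
Mendelson \cite{EM}.

\subsubsection{Low-rank Matrix Recovery}
The one property of $\A$ needed for Theorem~\ref{thm:main} is the
$\ell_1/\ell_2$ restricted isometry property. It is a familiar tool for linear
measurements, and it is known to hold for Gaussian ensembles; see \cite{CZ,LZSV}.
We prove it in Section~\ref{sec:pre} so that all of the work is visible. The
method is the classical net argument for almost Euclidean subspaces of $\ell_1$
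\cite{FLM}. The net is a variant of that of Cand\`es and Plan
\cite[Lemma 3.1]{CP}, with two factors in place of three. For
Theorem~\ref{thm:nuclear} we also borrow two matrix decompositions from Recht,
Fazel and Parrilo \cite{RFP}.

\subsubsection{Low-rank Phase Retrieval}
Ge and Xu \cite{GX} prove Theorem~\ref{thm:main} through a matrix SRIP. This
requires the expectation and concentration estimates of \cite{VX} for Gaussian
order statistics, the usual $\ell_2$ restricted isometry property, and a further
net argument. They then separate four sign patterns and bound a noise process
over all $2^p$ index sets, using Gaussian concentration and Gaussian width. One
can shorten this second half with the triangle inequality and the argument of
\cite[Lemma 3.1]{GWX}, but the SRIP and all its ingredients remain.

Another route is to specialize a general stability theorem for the amplitude map
on structured sets; see Huang and Li \cite{HL} and Xia and Xu \cite{XX25}. Such
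theorems reach further than ours, but they contain the difficulty of the problem,
namely a uniform estimate for a nonlinear function of a pair of signals. In the
proof below, probability enters only through the sum of $p$ independent copies
of $|g|$, $g\sim\mathcal{N}(0,1)$, and a single union bound.

\section{Preliminaries}\label{sec:pre}

\subsection{Covering Numbers of Sets}
For any integer $k\ge1$, let
$U_k:=\{\bm{H}\in\R^{n\times m}:\|\bm{H}\|_F=1,\ \rank(\bm{H})\le k\}$.

\begin{lemma}\label{lem:net}
For each $\epsilon>0$ there is a set $\overline{U_k}\subset U_k$ with at most
$(1+2/\epsilon)^{(m+n)k}$ elements such that every $\bm{H}\in U_k$ has the form
\begin{equation}\label{eq:split}
\bm{H}=\bar{\bm{H}}+\bm{E}_1+\bm{E}_2,\qquad
\bar{\bm{H}}\in\overline{U_k},\quad\rank(\bm{E}_j)\le k,\quad\|\bm{E}_j\|_F\le\epsilon.
\end{equation}
\end{lemma}

\begin{proof}
Give the $(m+n)k$-dimensional space of pairs
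$(\bm{L},\bm{M})\in\R^{n\times k}\times\R^{k\times m}$ the norm
$\max\{\|\bm{L}\|,\|\bm{M}\|_F\}$. Let $S$ consist of the pairs in its closed
unit ball with $\bm{L}\bm{M}\in U_k$. Every $\bm{H}\in U_k$ is such a product:
let the columns of $\bm{L}$ be an orthonormal basis of the range of $\bm{H}$,
padded with zero columns, and let $\bm{M}=\bm{L}^{\top}\bm{H}$.

Choose a maximal subset of $S$ with mutual distances greater than $\epsilon$, and
let $\overline{U_k}$ be the set of the corresponding products. The balls of
radius $\epsilon/2$ about the chosen pairs are disjoint and lie in the ball of
radius $1+\epsilon/2$, so comparing volumes gives the cardinality bound. By
maximality, each $(\bm{L},\bm{M})\in S$ is within $\epsilon$ of a chosen pair
$(\bar{\bm{L}},\bar{\bm{M}})$. Then
\[
\bm{L}\bm{M}=\bar{\bm{L}}\bar{\bm{M}}+(\bm{L}-\bar{\bm{L}})\bm{M}
+\bar{\bm{L}}(\bm{M}-\bar{\bm{M}})
\]
has the form \eqref{eq:split}, because
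$\|\bm{B}\bm{D}\|_F\le\|\bm{B}\|\,\|\bm{D}\|_F$ for any matrices $\bm{B},\bm{D}$.
\end{proof}

\subsection{A Concentration Inequality}
Put $\mu:=\E|g|=\sqrt{2/\pi}>0.79$, where $g\sim\mathcal{N}(0,1)$.

\begin{lemma}\label{lem:conc}
Let $\A$ be a Gaussian measurement ensemble. For fixed $\bm{H}$ with
$\|\bm{H}\|_F=1$, fixed $\bm{w}\in\R^p$ and $t>0$,
\[
\mathbb{P}\Big[\,\Big|\langle\bm{w},|\A(\bm{H})|\rangle-\mu\sum_{i=1}^pw_i\Big|
>t\sqrt{p}\,\|\bm{w}\|_2\Big]\le2\exp(-t^2p/4).
\]
\end{lemma}

\begin{proof}
Let $g'$ be an independent copy of $g$. For every $s\in\R$,
\[
\E e^{s(|g|-\mu)}\overset{(a)}{\le}\E e^{s(|g|-|g'|)}
\overset{(b)}{=}\E\cosh\big(s(|g|-|g'|)\big)
\overset{(c)}{\le}\E\cosh\big(s(g-g')\big)=e^{s^2},
\]
where $(a)$ is Jensen's inequality, $(b)$ holds by symmetry, and $(c)$ uses
$\big||g|-|g'|\big|\le|g-g'|$. We may assume $\|\bm{w}\|_2=1$. The entries $g_i$
of $\A(\bm{H})$ are independent copies of $g$, so $Z:=\sum_iw_i(|g_i|-\mu)$
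satisfies $\E e^{\pm sZ}\le e^{s^2}$. Markov's inequality with $s=t\sqrt{p}/2$
bounds each of the two tails by $\exp(-t^2p/4)$.
\end{proof}

\subsection{The \texorpdfstring{$\ell_1/\ell_2$}{l1/l2} Restricted Isometry Property for Matrices}
To a linear map $\A:\R^{n\times m}\to\R^p$ we attach the seminorm
\[
f(\bm{H}):=\frac{\|\A(\bm{H})\|_1}{\mu p}.
\]

\begin{definition}
The map $\A$ has the $\ell_1/\ell_2$-RIP of order $k$ with constant $\delta$ if
\[
(1-\delta)\|\bm{H}\|_F\le f(\bm{H})\le(1+\delta)\|\bm{H}\|_F
\qquad\text{whenever }\rank(\bm{H})\le k.
\]
\end{definition}

\begin{lemma}\label{lem:rip}
A Gaussian measurement ensemble with $p\ge C(m+n)k$ has the $\ell_1/\ell_2$-RIP
of order $k$ with constant $1/10$, with probability at least $1-2\exp(-cp)$.
\end{lemma}

\begin{proof}
Let $\epsilon=1/32$, $c=\mu^2\epsilon^2/8$ and $C=(\log65)/c$, and take
$\overline{U_k}$ from Lemma~\ref{lem:net}. Apply Lemma~\ref{lem:conc} with
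$\bm{w}=(1,\ldots,1)^{\top}$ and $t=\mu\epsilon$. Outside an event of probability
at most $2\cdot65^{(m+n)k}e^{-2cp}\le2e^{-cp}$, we get
$|f(\bar{\bm{H}})-1|\le\epsilon$ for all $\bar{\bm{H}}\in\overline{U_k}$.

Let $\delta$ be the maximum of $|f-1|$ on the compact set $U_k$. For
$\bm{H}\in U_k$, the decomposition \eqref{eq:split} gives
\[
|f(\bm{H})-1|\le|f(\bar{\bm{H}})-1|+f(\bm{E}_1)+f(\bm{E}_2)
\le\epsilon+2\epsilon(1+\delta).
\]
Maximizing over $\bm{H}$, we find $\delta\le3\epsilon/(1-2\epsilon)=1/10$.
\end{proof}

\section{Proofs of the Main Results}
The following lemma passes from amplitudes to linear measurements. It holds for
every linear map $\A$.

\begin{lemma}\label{lem:key}
Suppose that $d:=\dist(\bm{X},\bm{X}_0)>0$, and set
\[
\bm{U}:=\frac{\bm{X}-\bm{X}_0}{\|\bm{X}-\bm{X}_0\|_F},\qquad
\bm{V}:=\frac{\bm{X}+\bm{X}_0}{\|\bm{X}+\bm{X}_0\|_F}.
\]
Then
\begin{equation}\label{eq:key}
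\frac{\||\A(\bm{X})|-|\A(\bm{X}_0)|\|_2}{\sqrt{p}}
\ge\mu d\,\Big(f(\bm{U})+f(\bm{V})-\frac{f(\bm{U}+\bm{V})+f(\bm{U}-\bm{V})}{2}\Big).
\end{equation}
\end{lemma}

\begin{proof}
Each identity in \eqref{eq:identities} is unchanged when its variables are
swapped or change sign, and is evident when $a\ge b\ge0$, respectively
$u\ge v\ge0$. Put $u_i=\langle\bm{A}_i,\bm{U}\rangle$ and
$v_i=\langle\bm{A}_i,\bm{V}\rangle$. The two identities give
\begin{align*}
\big||\langle\bm{A}_i,\bm{X}\rangle|-|\langle\bm{A}_i,\bm{X}_0\rangle|\big|
&=\min\big\{\|\bm{X}-\bm{X}_0\|_F|u_i|,\ \|\bm{X}+\bm{X}_0\|_F|v_i|\big\}\\
&\ge d\min\{|u_i|,|v_i|\}
=d\Big(|u_i|+|v_i|-\frac{|u_i+v_i|+|u_i-v_i|}{2}\Big).
\end{align*}
Average over $i$ and use $\|\bm{z}\|_2/\sqrt{p}\ge\|\bm{z}\|_1/p$ for
$\bm{z}\in\R^p$.
\end{proof}

In the proofs of the theorems, $\hat{\bm{X}}$ is a solution of the model in
question, and
\[
d:=\dist(\hat{\bm{X}},\bm{X}_0),\qquad
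\bm{z}:=|\A(\hat{\bm{X}})|-|\A(\bm{X}_0)|,\qquad\text{so that}\qquad
|\A(\hat{\bm{X}})|-\bm{y}=\bm{z}-\bm{\eta}.
\]

\subsection{Proofs for Rank-constrained Least Squares Model}\label{sec:rank}

\subsection*{A. Proof of Theorem \ref{thm:main}}
\begin{proof}
We work on the event of Lemma~\ref{lem:rip} with $k=2r$, and we may assume $d>0$.
Since $\bm{X}_0$ is feasible for \eqref{model:rank}, we have
$\|\bm{z}-\bm{\eta}\|_2\le\|\bm{\eta}\|_2$, and hence
$\|\bm{z}\|_2\le2\|\bm{\eta}\|_2$.

Apply Lemma~\ref{lem:key} with $\bm{X}=\hat{\bm{X}}$. The matrices $\bm{U}$,
$\bm{V}$ and $\bm{U}\pm\bm{V}$ are linear combinations of $\hat{\bm{X}}$ and
$\bm{X}_0$, so they have rank at most $2r$. Moreover
$\|\bm{U}+\bm{V}\|_F^2+\|\bm{U}-\bm{V}\|_F^2=4$, which implies
\begin{equation}\label{eq:para}
\frac{\|\bm{U}+\bm{V}\|_F+\|\bm{U}-\bm{V}\|_F}{2}\le\sqrt{2}.
\end{equation}
By the $\ell_1/\ell_2$-RIP, the bracket in \eqref{eq:key} is therefore at least
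$2\cdot0.9-1.1\sqrt{2}>0.244$. Consequently,
\[
\frac{2\|\bm{\eta}\|_2}{\sqrt{p}}\ge\frac{\|\bm{z}\|_2}{\sqrt{p}}
\ge0.244\,\mu d\ge\frac{d}{6}.\qedhere
\]
\end{proof}

\begin{remark}
The argument works for any linear map with the $\ell_1/\ell_2$-RIP of order $2r$,
as long as $2(1-\delta)>\sqrt{2}(1+\delta)$, that is, $\delta<3-2\sqrt{2}$. This
threshold cannot be raised. Take $n=p=2$, $m=r=1$, $\delta=3-2\sqrt{2}$ and
$\A(\bm{x})=2\mu(1-\delta)\bm{x}$. Then $f(\bm{x})=(1-\delta)\|\bm{x}\|_1$, and
the property holds with constant $\delta$ because $\sqrt{2}(1-\delta)=1+\delta$.
Yet $(1,1)^{\top}$ and $(1,-1)^{\top}$ produce the same amplitudes.
\end{remark}

\subsection*{B. Proof of Theorem \ref{thm:tight}}
We follow the plan of \cite{XX24,GX}, but obtain the optimality condition simply
by rescaling $\hat{\bm{X}}$.

\begin{proof}
Take $\overline{U_{2r}}$ from Lemma~\ref{lem:net} with $\epsilon=C_0/28$. For each
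$\bar{\bm{H}}\in\overline{U_{2r}}$ we have
$\E\exp(\|\A(\bar{\bm{H}})\|_2^2/4)=2^{p/2}$, so
$\mathbb{P}[\|\A(\bar{\bm{H}})\|_2>2\sqrt{p}]\le2^{p/2}e^{-p}\le e^{-\epsilon^2p/4}$.
Let $c_1=\epsilon^2/8$ and $C_1=2\log(1+2/\epsilon)/c_1$. By this estimate,
Lemma~\ref{lem:conc} with $\bm{w}=\bm{\eta}$ and $t=\epsilon$, and a union bound,
with probability at least $1-3e^{-c_1p}$ every $\bar{\bm{H}}\in\overline{U_{2r}}$
satisfies
\[
\|\A(\bar{\bm{H}})\|_2\le2\sqrt{p},\qquad
\big|\langle\bm{\eta},|\A(\bar{\bm{H}})|\rangle\big|
\ge(\mu C_0-\epsilon)\sqrt{p}\|\bm{\eta}\|_2.
\]
Let $\beta:=\max_{\bm{H}\in U_{2r}}\|\A(\bm{H})\|_2$. By \eqref{eq:split} we have
$\beta\le2\sqrt{p}+2\epsilon\beta$, so $\beta\le3\sqrt{p}$. Using \eqref{eq:split}
again, we obtain for all $\bm{H}\in U_{2r}$
\begin{equation}\label{eq:corr}
\big|\langle\bm{\eta},|\A(\bm{H})|\rangle\big|
\ge(\mu C_0-\epsilon)\sqrt{p}\|\bm{\eta}\|_2-2\epsilon\beta\|\bm{\eta}\|_2
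\ge\frac{C_0}{2}\sqrt{p}\|\bm{\eta}\|_2.
\end{equation}

If $\hat{\bm{X}}=\bm{0}$, then $d=\|\bm{X}_0\|_F\ge\|\bm{\eta}\|_2/\sqrt{p}$.
Suppose that $\hat{\bm{X}}\ne\bm{0}$. All positive multiples of $\hat{\bm{X}}$ are
feasible, so $t\mapsto\|t|\A(\hat{\bm{X}})|-\bm{y}\|_2^2$ has derivative zero at
$t=1$. This says that $\langle\bm{z}-\bm{\eta},|\A(\hat{\bm{X}})|\rangle=0$. Also
$\|\bm{z}\|_2\le\|\A(\hat{\bm{X}}\pm\bm{X}_0)\|_2$ for both signs, so
$\|\bm{z}\|_2\le\beta d$. Now \eqref{eq:corr} yields
\[
\frac{C_0}{2}\sqrt{p}\|\bm{\eta}\|_2\|\hat{\bm{X}}\|_F
\le\big|\langle\bm{\eta},|\A(\hat{\bm{X}})|\rangle\big|
=\big|\langle\bm{z},|\A(\hat{\bm{X}})|\rangle\big|
\le\beta^2d\,\|\hat{\bm{X}}\|_F\le9pd\,\|\hat{\bm{X}}\|_F.
\]
Dividing by $9p\|\hat{\bm{X}}\|_F$ gives the result.
\end{proof}

\subsection{Proofs for Nuclear Norm-based Models}
A solution of these models need not have low rank. However, a bound on its
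nuclear norm keeps $\bm{U}$ and $\bm{V}$ close to matrices of rank $O(r)$, and
this is enough for Lemma~\ref{lem:key}.

\begin{lemma}\label{lem:nuclear}
Let $\A$ have the $\ell_1/\ell_2$-RIP of order $k=10^6r$ with constant $1/10$.
Let $\rank(\bm{X}_0)\le r$, let $\bm{X}\in\R^{n\times m}$, and put
$d=\dist(\bm{X},\bm{X}_0)$. Then:
\begin{itemize}
\item[$\mathrm{(I)}$] $\|\bm{X}_0\|_*-\|\bm{X}\|_*\le3\sqrt{r}\,d$.
\item[$\mathrm{(II)}$] If $\|\bm{X}\|_*\le\|\bm{X}_0\|_*+d$, then
$d\le6\||\A(\bm{X})|-|\A(\bm{X}_0)|\|_2/\sqrt{p}$.
\end{itemize}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:nuclear}.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:nuclear}}
\begin{proof}
We work on the event of Lemma~\ref{lem:rip} with $k=10^6r$. In cases (I) and (II)
the matrix $\bm{X}_0$ is feasible, and $\|\hat{\bm{X}}\|_*\le\|\bm{X}_0\|_*$. The
triangle inequality gives $\|\bm{z}\|_2\le2\|\bm{\eta}\|_2$ in case (I) and
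$\|\bm{z}\|_2\le2\tau$ in case (II). Both bounds now follow from
Lemma~\ref{lem:nuclear}~(II).

In case (III) we may assume $d>\|\bm{\eta}\|_2/\sqrt{p}$. Comparing the objective
values at $\hat{\bm{X}}$ and $\bm{X}_0$ gives
\begin{equation}\label{eq:opt}
\|\bm{z}-\bm{\eta}\|_2^2\le\|\bm{\eta}\|_2^2
+\lambda\big(\|\bm{X}_0\|_*-\|\hat{\bm{X}}\|_*\big).
\end{equation}
Hence $\|\hat{\bm{X}}\|_*-\|\bm{X}_0\|_*\le\|\bm{\eta}\|_2^2/\lambda
\le\|\bm{\eta}\|_2/\sqrt{p}<d$, and Lemma~\ref{lem:nuclear}~(II) gives
$0<d\le6\|\bm{z}\|_2/\sqrt{p}$. Expanding the square in \eqref{eq:opt} and using
Lemma~\ref{lem:nuclear}~(I), we get
\[
\|\bm{z}\|_2^2\le2\|\bm{\eta}\|_2\|\bm{z}\|_2+3\lambda\sqrt{r}\,d
\le\|\bm{z}\|_2\Big(2\|\bm{\eta}\|_2+\frac{18\lambda\sqrt{r}}{\sqrt{p}}\Big).
\]
Divide by $\|\bm{z}\|_2$ and substitute into $d\le6\|\bm{z}\|_2/\sqrt{p}$.
\end{proof}

\appendix
\section*{Appendix}

\section{Proof of Lemma \ref{lem:nuclear}}\label{app:nuclear}
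\begin{proof}
(I) Let $\bm{H}=\bm{X}\mp\bm{X}_0$, with either sign. Let $\bm{P}$ and $\bm{Q}$ be
the orthogonal projections onto the column and row spaces of $\bm{X}_0$. Write
$\bm{H}=\bm{H}'+\bm{H}''$, where
\[
\bm{H}'=\bm{P}\bm{H}+(\bm{I}-\bm{P})\bm{H}\bm{Q},\qquad
\bm{H}''=(\bm{I}-\bm{P})\bm{H}(\bm{I}-\bm{Q}).
\]
Since $\rank(\bm{H}')\le2r$ and $\langle\bm{H}',\bm{H}''\rangle=0$, we have
$\|\bm{H}'\|_*\le\sqrt{2r}\|\bm{H}\|_F$. The matrices $\bm{H}''$ and $\bm{X}_0$
have orthogonal column spaces and orthogonal row spaces, so
$\|\bm{H}''\pm\bm{X}_0\|_*=\|\bm{H}''\|_*+\|\bm{X}_0\|_*$. Therefore
\[
\|\bm{X}\|_*\ge\|\bm{X}_0\|_*+\|\bm{H}''\|_*-\|\bm{H}'\|_*
\ge\|\bm{X}_0\|_*+\|\bm{H}\|_*-2\|\bm{H}'\|_*,
\]
and so
\begin{equation}\label{eq:cone}
\|\bm{H}\|_*+\|\bm{X}_0\|_*-\|\bm{X}\|_*\le3\sqrt{r}\,\|\bm{H}\|_F.
\end{equation}
Choosing the sign for which $\|\bm{H}\|_F=d$ proves (I).

(II) Assume $d>0$, and let $\bm{U},\bm{V}$ be as in Lemma~\ref{lem:key}. For both
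signs, \eqref{eq:cone} gives
$\|\bm{H}\|_*\le3\sqrt{r}\|\bm{H}\|_F+d\le4\sqrt{r}\|\bm{H}\|_F$. Thus
\begin{equation}\label{eq:UV}
\|\bm{U}\|_*\le4\sqrt{r},\qquad\|\bm{V}\|_*\le4\sqrt{r},\qquad
\|\bm{U}\pm\bm{V}\|_*\le8\sqrt{r}.
\end{equation}

Next, let $\bm{W}\in\R^{n\times m}$ be arbitrary. Cut its singular value
decomposition, in decreasing order, into blocks $\bm{W}_0,\bm{W}_1,\ldots$ of $k$
terms each, the last possibly shorter. For $j\ge1$ we have
$\|\bm{W}_j\|_F\le\sqrt{k}\|\bm{W}_j\|\le\|\bm{W}_{j-1}\|_*/\sqrt{k}$, so
$s:=\sum_{j\ge1}\|\bm{W}_j\|_F\le\|\bm{W}\|_*/\sqrt{k}$. The
$\ell_1/\ell_2$-RIP gives $|f(\bm{W})-f(\bm{W}_0)|\le1.1s$, and clearly
$\|\bm{W}\|_F-s\le\|\bm{W}_0\|_F\le\|\bm{W}\|_F$. Applying the
$\ell_1/\ell_2$-RIP to $\bm{W}_0$, we obtain
\[
0.9\|\bm{W}\|_F-\frac{2\|\bm{W}\|_*}{\sqrt{k}}\le f(\bm{W})
\le1.1\|\bm{W}\|_F+\frac{2\|\bm{W}\|_*}{\sqrt{k}}.
\]
Together with \eqref{eq:UV} and \eqref{eq:para}, which holds for any two matrices
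of unit Frobenius norm, this shows that the bracket in \eqref{eq:key} is at least
$1.8-1.1\sqrt{2}-32\sqrt{r/k}>0.212$. Since $0.212\mu>1/6$, part (II) follows.
\end{proof}

\end{document}
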